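# A Short Proof that Maximizing the F-measure of a Text Classification Rule is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problem MAX-F, introduced by Pietramala, Policicchio, Rullo and Sidhu, asks for positive and negative terms that give a classification rule the largest F-measure on a training set. This note proves its NP-hardness by a direct reduction from Exact Cover by 3-Sets. In the training set we construct, precision never exceeds 3/4, and precision 3/4 can be combined with recall 1 exactly when an exact cover exists. This single instance serves for every precision weight $0<\alpha<1$, with or without negative terms. Separate short arguments show that the problem is also NP-hard for $\alpha=1$ and trivial for $\alpha=0$.

## 1 Introduction

A rule-based text classifier assigns a document to a category by testing which terms it contains. The rules studied by Pietramala et al. [9] have the form

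$$c \leftarrow (t_1\in d\vee\cdots\vee t_n\in d)\wedge\neg(t_{n+1}\in d\vee\cdots\vee t_{n+m}\in d).$$

Choosing the terms so as to maximize the F-measure on the training set is problem MAX-F. Proposition 1 of [9] states that it is NP-hard. The argument given there passes through two restricted problems and ends at Knapsack.

We give a shorter proof, based on the fact that the F-measure is a weighted harmonic mean of precision and recall. If both quantities have an upper bound and both weights are positive, the mean reaches the corresponding bound only when both quantities reach theirs. So it is enough to build a training set in which full recall means that some triples *cover* a set, and best precision then means that they are *disjoint*. The training set itself is the one familiar from hardness proofs for learning monomials [1, 6]. No weights, duplicated documents or exchange arguments are needed, and negative terms require no separate treatment.

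Section 2 states the problem and contains the whole proof of the result of [9]. Section 3 is a supplement on the two extreme values of the weight. Section 4 compares the proof with earlier work, and Section 5 concludes.

## 2 Basic Definitions and Problem Statement

Following [9], an instance consists of:

1. a finite *training set* $TS$ of documents, each labelled with categories and given with the terms it contains (distinct documents may contain the same terms);
2. a category $c$, whose documents form the subset $TS_c\subseteq TS$;
3. an explicitly listed *vocabulary* $V(k,f)$, obtained by collecting, for each category, the $k$ terms of its documents that rank highest under a scoring function $f$;
4. a rational weight $\alpha\in[0,1]$.

For $Pos,Neg\subseteq V(k,f)$, the classifier $\mathcal H_c(Pos,Neg)$ *accepts* a document if the document contains a term of $Pos$ and no term of $Neg$. Let $a$ be the number of accepted documents in $TS_c$ (true positives), and $b$ the number in $TS\setminus TS_c$ (false positives). For $a>0$, precision, recall and F-measure are given by

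$$Pr_c=\frac{a}{a+b},\qquad Re_c=\frac{a}{|TS_c|},\qquad \frac1{F_{c,\alpha}}=\frac{\alpha}{Pr_c}+\frac{1-\alpha}{Re_c}. \tag{1}$$

For $a=0$ we put $F_{c,\alpha}=0$.

**PROBLEM MAX-F.** Find $Pos,Neg\subseteq V(k,f)$, with $Pos\neq\emptyset$, for which $F_{c,\alpha}$ is largest.

The variant that requires $Neg=\emptyset$ is called MAX-F+. The *decision version* of either problem asks whether $F_{c,\alpha}\ge K$ is attainable for a given rational $K$.

The only outside result we use is the NP-completeness of the following problem ([4, problem SP2]; it contains 3-dimensional matching [5] as a special case).

**PROBLEM X3C.** Given a set $X$ of $3q$ elements, $q\ge1$, and a nonempty family $T$ of 3-element subsets of $X$, decide whether $T$ contains an *exact cover*, that is, $q$ triples whose union is $X$.

**Proposition 1.** *MAX-F is NP-hard. More precisely, for every fixed rational $0<\alpha<1$ and every scoring function $f$, the decision versions of MAX-F and MAX-F+ are NP-complete, and they remain so for the fixed threshold $K=3/(3+\alpha)$.*

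*Proof. Membership.* Given $Pos$ and $Neg$, count $a$ and $b$ and evaluate (1). This takes polynomial time.

*Hardness.* Given an instance $(X,T)$ of X3C, regard each triple as a term and create the following documents:

- for each $x\in X$, a document $d_x$ of category $c$, containing the terms $t$ with $x\in t$;
- for each $t\in T$, a document $e_t$ of a second category, containing only the term $t$.

Take $k=|T|$, so that $V(k,f)=T$ for every $f$. The construction is polynomial.

Consider any classifier with $a>0$. Let $S$ be the set of triples $t$ such that $e_t$ is accepted, so that $b=|S|$. An accepted document $d_x$ contains some positive term $t$ and no negative term. Then $e_t$ is accepted too, so $x\in t\in S$. Hence

$$a\le\Big|\bigcup S\Big|\le 3b. \tag{2}$$

Thus $Pr_c\le3/4$. Since also $Re_c\le1$, formula (1) gives

$$\frac1{F_{c,\alpha}}\ \ge\ \frac{4\alpha}{3}+(1-\alpha)=\frac1K .$$

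Both weights are positive, so equality holds exactly when $Re_c=1$ and $Pr_c=3/4$, that is, when $a=3q$ and $b=q$.

Therefore, if $F_{c,\alpha}\ge K$, then $S$ has $q$ members and, by (2), covers $X$. Conversely, if $S$ is an exact cover, then $\mathcal H_c(S,\emptyset)$ has $a=3q$ and $b=q$, and so attains $K$. This last classifier has no negative terms, so the reduction is valid for both MAX-F and MAX-F+. An optimal classifier answers the decision question, so the optimization problems are NP-hard. ∎

*Remark.* The proof takes terms to be single words. Proposition 1 also holds if all $n$-grams up to a fixed length $N$ must be extracted from the texts. Let $\#$ be a new word, write $e_t$ as $\#^N\,t\,\#^N$, and let $d_x$ be the concatenation of the $e_t$ with $x\in t$. Take $k$ to be the total number of terms. The terms of $d_x$ are then exactly those of these $e_t$ taken together. So if $d_x$ is accepted, one of these $e_t$ is accepted, and (2) holds. The rest of the proof is unchanged.

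## 3 The Extreme Values of α

Proposition 1 already establishes the claim of [9], where $\alpha$ is given with the instance. For completeness we also settle the two cases in which the F-measure reduces to recall or to precision alone.

**Proposition 2.** *For $\alpha=0$, MAX-F and MAX-F+ are solvable in polynomial time. For $\alpha=1$ and every scoring function, their decision versions are NP-complete.*

*Proof.* For $\alpha=0$ the objective is recall, which is maximized by $Pos=V(k,f)$ and $Neg=\emptyset$.

Let $\alpha=1$, so that the objective is precision. Membership in NP is as before. We again reduce from X3C, taking $k$ to be the total number of terms.

*Hardness of MAX-F+.* To the training set of Proposition 1, add one document outside $c$ that contains every term. If $|Pos|=s\ge1$, then $b=s+1$ and $a=|\bigcup Pos|\le3\min(s,q)$. Hence $a/b\le3q/(q+1)$, with equality exactly when $s=q$ and $a=3q$. So precision $3q/(4q+1)$ is attainable if and only if there is an exact cover.

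*Hardness of MAX-F.* Put $r=|T|-q$. We may assume $r\ge2$, since otherwise there are at most $q+1$ candidate covers to inspect. The terms are the triples and one further term $*$. The documents are:

- in $c$: $\{*,t\}$ for each $t\in T$;
- outside $c$: $\{t\}$ for each $t\in T$, $\{*\}\cup\{t: x\in t\}$ for each $x\in X$, and $\{*\}$.

Precision at least $r/(r+1)$ means that $a>0$ and $a\ge rb$. If $S$ is an exact cover, then $\mathcal H_c(\{*\},S)$ has $a=r$ and $b=1$, as required.

Conversely, suppose that $a>0$ and $a\ge rb$. Then $*\notin Neg$. Moreover $*\in Pos$: otherwise each true positive $\{*,t\}$ would yield the false positive $\{t\}$, giving $b\ge a$, contrary to $r\ge 2$. Let $u$ be the number of elements of $X$ not covered by the triples in $Neg$. Then $a=q+r-|Neg|$ and $b\ge1+u$, so $a\ge rb$ gives

$$q-|Neg|\ \ge\ ru\ \ge\ 2u .$$

Each triple covers three elements, so $u\ge3(q-|Neg|)\ge6u$. Hence $u=0$ and $|Neg|\le q$, and $Neg$ is an exact cover. ∎

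## 4 Relation to Other Hardness Proofs

The closest work is [9]. Its proof first discards negative terms, then assumes that no two terms occur in the same document, and identifies what remains with Knapsack. The value $v_t$ and cost $c_t$ of a term are the numbers of documents containing it inside and outside $TS_c$.

That route has a gap, because the disjoint case is easy. For $0<\alpha<1$, the condition $F_{c,\alpha}\ge K$ becomes the single inequality

$$\sum_{t\in Pos}\big((1-\alpha K)v_t-\alpha Kc_t\big)\ \ge\ (1-\alpha)K\,|TS_c|.$$

It is decided by taking all terms with a positive summand, or the best single term if there are none. Unless P = NP, a hardness proof must therefore use overlapping terms. Passing from MAX-F+ to MAX-F also needs justification, since negative terms can raise the optimum. In our proof this is supplied by (2), which holds for every $Neg$.

Encoding a covering problem with one example per element, and one oppositely labelled example per set, is an old idea. It goes back to the hardness of minimizing the number of errors of a monomial; see Angluin and Laird [1], Kearns and Li [6], and Kearns, Schapire and Sellie [7]. Much stronger inapproximability results are known for that objective [2, 3]. The error count is linear in the false positives and false negatives, whereas the F-measure is a ratio. Our contribution is the observation that, starting from *exact* cover, precision and recall can be bounded separately, so that no trade-off between them has to be analysed.

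Liu, Natarajan and Chen [8] state that choosing a conjunctive keyword query of maximum F-measure, with equal weights, is NP-hard and APX-hard. They remark that disjunctive queries behave in essentially the same way. Their queries do not combine positive and negative terms. Their proof is deferred to a technical report that we have not seen, so we cannot compare it with ours in detail.

## 5 Conclusions

For every rational $0<\alpha<1$, the NP-hardness of MAX-F follows from one reduction and the inequality $a\le3b$: an exact cover exists precisely when recall 1 and precision 3/4 can be reached together. With the supplementary argument for $\alpha=1$, both MAX-F and MAX-F+ are NP-hard for every fixed rational $\alpha\in(0,1]$, while both are trivial for $\alpha=0$.

## References

1. Angluin, D., Laird, P.: Learning from noisy examples. Machine Learning 2(4), 343–370 (1988)
2. Ben-David, S., Eiron, N., Long, P.M.: On the difficulty of approximately maximizing agreements. In: Proc. COLT 2000 (2000)
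3. Feldman, V.: Optimal hardness results for maximizing agreements with monomials. Electronic Colloquium on Computational Complexity, Report TR06-032 (2006)
4. Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman, San Francisco (1979)
5. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972)
6. Kearns, M., Li, M.: Learning in the presence of malicious errors. SIAM Journal on Computing 22(4), 807–837 (1993)
7. Kearns, M.J., Schapire, R.E., Sellie, L.M.: Toward efficient agnostic learning. Machine Learning 17, 115–141 (1994)
8. Liu, Z., Natarajan, S., Chen, Y.: Query expansion based on clustered results. Proceedings of the VLDB Endowment 4(6) (2011). arXiv:1104.3213
9. Pietramala, A., Policicchio, V.L., Rullo, P., Sidhu, I.: A genetic algorithm for text classification rule induction. In: ECML PKDD 2008, Part II. LNAI, vol. 5212, pp. 188–203. Springer, Heidelberg (2008)
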